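# Devil's Staircases of Subscribers in Timely Gossip Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server samples a time-varying event at rate $\beta$ and sells the samples to users who also gossip with each other. In the networks analyzed so far, the equilibrium fraction of subscribers is a step function of $\beta$. We ask what happens on a line-like network once updates can bypass a subscriber. We consider infinite periodic one-dimensional networks without a cut vertex, such as the ladder, with gossip probability $0<p<1$. The results hold for all sufficiently small $\beta$, and for all $\beta$ if the users' age tolerance is large enough. In this range, the largest and the smallest equilibrium fractions are both devil's staircases: they are continuous and nonconstant, but locally constant outside a set of Hausdorff dimension zero. Consequently, there are uncountably many sampling rates at which every server-preferred equilibrium is aperiodic. For every strictly increasing, locally Hölder sampling cost, the interior local maxima of the server's utility are exactly the left endpoints of the plateaus, where the fraction is rational.

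## I. Introduction

We study a server that sells updates about a time-varying event to a population of users. The users sit on an undirected graph $G$ and pass their newest version to each neighbor with probability $p$ per timeslot. Timeliness is measured by version age [3], the number of versions by which a user lags behind the event. The server samples the event with probability $\beta$ per timeslot. A user subscribes only when gossip alone would leave its expected age at or above $L$ times that of a subscriber. The server moves first, and the resulting fraction of subscribers, as a function of $\beta$, is the demand curve that it faces.

This Stackelberg game is due to Kaswan, Bastopcu, Ulukus, Etesami and Başar. They analyzed directed lines, directed trees and stars in [2], and the bidirectional line and the fully-connected network in [1]. In each case the demand curve is a step function, and the server only has to compare the rates at which the steps occur. On the infinite bidirectional line, [1] considers evenly spaced subscribers and finds a range $m^*,\dots,m^{**}$ of stable spacings.

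The line is special because a user is affected only by the nearest subscriber on each side. This fails in a ladder. It also fails when each user reaches $r\ge2$ users on either side, as in the generalized rings of [4], which lie between the two topologies of [1]. We ask whether the steps, and the periodic subscription patterns, survive in such networks.

We answer this for every infinite periodic one-dimensional network without a cut vertex, when $0<p<1$ and either $\beta$ is small enough or $L$ is large enough. The demand curve has no jumps, although it is flat almost everywhere. Periodic patterns are optimal for almost every $\beta$, but strictly suboptimal for uncountably many $\beta$ (Theorem 1). For strictly increasing, locally Hölder costs, the server's interior optima lie at left endpoints of plateaus (Theorem 2). Among vertex-transitive networks of this shape, the line is the only one with a cut vertex, and hence the only exception.

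Devil's staircases are classical for lattice gases with convex pair repulsion [5], [6]. There, a total energy is minimized and the optimal configurations are explicit. Here, each user imposes its own constraint, which involves all the subscribers at once. We use two ideas from earlier work. The first is the duality between age and first-passage percolation, established in continuous time by Maranzatto and Michelen [7]. The second is the approximation of optimization problems on sequences by cycles in de Bruijn graphs, as in ergodic optimization [8], [9]. The main new step is a rearrangement of any equilibrium that makes all its constraints strict at an arbitrarily small change in the fraction of subscribers.

## II. Age Analysis and Game Formulation

In each timeslot the event is updated with probability $p_e>0$, the server samples it with probability $\beta\in(0,1]$, and each direction of each edge carries a packet with probability $p\in(0,1)$, all independently. Transmissions take one timeslot. All nodes start with the same version, and each keeps the newest version it has seen. Let $V_E(t)$ and $V_i(t)$ be the versions of the event and of user $i$. Put $X_i(t)=V_E(t)-V_i(t)$ and $x_i=\lim_{t\to\infty}\mathbb E[X_i(t)]$.

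The subscribers form a set $\mathcal S$ and receive the server's version in every timeslot. They therefore share a version $V_S(t)$, which is the newest among the users. Their limiting expected age is $x_S=p_e(\beta^{-1}+1)$ [1].

### A. Average Age Analysis at the Users

Give the edges independent weights $\tau_e\in\{1,2,\dots\}$ with $\mathbb P(\tau_e>t)=(1-p)^t$ for integers $t\ge0$. Let $T(i,A)$ be the least weight of a path from user $i$ to a set $A$, and put
$$h(i,A)=\mathbb E[T(i,A)],\qquad h(i,\emptyset)=\infty .$$
Enlarging $A$ cannot increase $h(i,A)$.

We call $Z_t=\{v:T(i,v)\le t\}$ the *exploration* from $i$. By memorylessness it is a Markov chain, in which each edge leaving $Z_t$ adds its outer endpoint independently with probability $p$. After a stopping time, the remaining passage times can thus be computed from the current set with fresh weights.

**Lemma 1.** *If $\mathcal S\ne\emptyset$ and $G$ is connected and locally finite, then $x_i=x_S+p_e\,h(i,\mathcal S)$.*

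**Proof:** We trace packets backwards from time $t$, extending the transmissions to negative timeslots. Start from $Z_0=\{i\}$, and obtain $Z_{j+1}$ by adding the users that transmit to $Z_j$ in timeslot $t-j-1$. This chain has the law of the exploration. Let $T$ be the first step at which it meets $\mathcal S$, and put $T_t=\min\{T,t\}$.

For $j\le T_t$, the version $V_i(t)$ is the newest one held in $Z_j$ at time $t-j$. Hence $V_i(t)=V_S(t-T_t)$, and
$$X_i(t)=V_E(t)-V_E(t-T_t)+X_S(t-T_t).$$
Since $T$ is independent of the event and the sampling, taking expectations and letting $t\to\infty$ proves the claim. ∎

### B. Game Formulation between the Server and Users

Fix $L>1$. Following [1], the age compatibility (AC) constraint is $x_i<Lx_S$. A set $\mathcal S$ is *AC-stable* if every non-subscriber meets this constraint and every subscriber would violate it by unsubscribing alone. By Lemma 1, this means that for every user $i$,
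$$i\in\mathcal S\iff h(i,\mathcal S\setminus\{i\})\ge\theta,\qquad \theta=(L-1)(\beta^{-1}+1).\tag{1}$$
We call $\theta$ the *threshold*. The map between $\beta$ and $\theta$ is decreasing and locally bi-Lipschitz.

A *strip* is a connected graph on $\mathcal N=\mathbb Z\times\{1,\dots,w\}$ that is invariant under shifts of the first coordinate. We call the first coordinate $y(i)$ the *cell* of user $i$ and the second its *row*, and require every edge to join equal or adjacent cells. Examples include the line, the ladder, and the line of range $r$, with $r$ consecutive users per cell.

The upper and lower *fractions* of $\mathcal S$ are the upper and lower limits of the proportion of subscribers in cells $-n,\dots,n$. Let $F^+(\beta)$ be the supremum of the upper fractions of AC-stable sets, and $F^-(\beta)$ the infimum of their lower fractions. The server's utility is $F(\beta)-c(\beta)$, where $c$ is the sampling cost. Here $F=F^+$ under the server-preferred convention of [1], and $F=F^-$ under the worst-case convention also suggested there.

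A set is *periodic* if it is invariant under a nonzero shift. If a set is unbounded in both directions and has at most one user per cell, its *gaps* are the differences between the cells of consecutive members. A user *lies in* a gap if its cell is between those two cells, inclusive.

## III. Bidirectional Line Network

We first check that the line keeps its steps when uneven patterns are allowed. By [1, Lemmas 1 and 3], the largest age in a gap occurs at its midpoint, and this age increases without bound with the length of the gap. Let $m^{**}$ be the longest gap whose users all meet the AC constraint.

**Lemma 2.** *On the line, $F^+=2/(m^{**}+1)$ and $F^-=1/m^{**}$. In particular, both are step functions of $\beta$.*

**Proof:** An AC-stable set is unbounded in both directions, and its gaps are at most $m^{**}$. A subscriber who unsubscribes merges two gaps, so any two consecutive gaps sum to at least $m^{**}+1$. This gives both bounds.

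The lower bound is attained by constant gaps $m^{**}$. The upper bound is attained by alternating the gaps $\lfloor (m^{**}+1)/2\rfloor$ and $\lceil (m^{**}+1)/2\rceil$. In both patterns, a subscriber who unsubscribes becomes a midpoint of a gap longer than $m^{**}$. ∎

When $m^{**}$ is even, $F^+$ exceeds the best evenly spaced fraction $1/m^*=1/(\lfloor m^{**}/2\rfloor+1)$ of [1].

**Lemma 3.** *The line is the only vertex-transitive strip with a cut vertex.*

**Proof:** In such a strip, every user $v$ is a cut vertex. Suppose some $G-v$ has a finite component. Take a smallest one, $Q$, over all $v$, and let $u\in Q$. Since $G-Q$ is connected, $G-u$ has a component inside $Q\setminus\{u\}$, a contradiction.

Thus $G-v$ has at least two infinite components. The users far to the right of $v$ lie in a single component, and so do those far to the left, so $v$ separates these two groups. This holds for every user, so a shortest path from far left to far right contains $v$ and all its neighbors. A shortest path has no chords. Hence $v$ has degree two, and $G$ is the line. ∎

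## IV. Strips Without a Cut Vertex

From now on, $G$ is a strip without a cut vertex. By shift invariance, there is an integer $D$ with two properties:

- Any two users in equal or adjacent cells are joined by a path of at most $D$ edges.
- Any two neighbors of a user $v$ are joined by a path of at most $D$ edges that avoids $v$.

Put $k=\lceil D/p\rceil+1$.

### A. Continuity of the Demand Curve

We begin by locating the gaps of an equilibrium.

**Lemma 4.** *There are $\mu\ge1$ and $\theta_0$, depending only on $G$ and $p$, such that for $\theta\ge\theta_0$ the number $m=\theta/\mu$ is at least $500(k+D)$ and the following hold.*

*(a) An AC-stable set is unbounded in both directions, has at most one user per cell, and has all its gaps in $[0.99m,\,2.01m]$.*

*(b) If both gaps of $\mathcal S$ at a subscriber $i$ are at least $1.05m$, then $h(i,\mathcal S\setminus\{i\})\ge1.04\theta$.*

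*(c) If $i$ lies in a gap of $\mathcal S$ of length at most $1.95m$, then $h(i,\mathcal S)\le0.98\theta$.*

**Proof:** The passage times between the users of one row form a stationary, ergodic, subadditive array of nonnegative integrable variables. By Kingman's theorem [10], the passage time across $d$ cells, divided by $d$, converges in $L^1$ to a constant $\mu$. Since every weight is at least one, $\mu\ge1$. Moving an endpoint within its cell changes a passage time by at most $D/p$ in $L^1$. Hence $\mathbb E|T(i,v)-\mu d|=o(d)$, uniformly over pairs of users $d$ cells apart.

Let the nearest member of a set $A$ be $d$ cells from $i$. Then $T(i,A)$ lies between the minimum and the maximum of the at most $2w$ times $T(i,v)$ with $|y(v)-y(i)|=d$. So, for all large $\theta$ and all $i$ and $A\neq\emptyset$,
$$|h(i,A)-\mu d|\le10^{-3}\max\{\theta,\mu d\}.\tag{2}$$
This gives (b) and (c).

For (a), a subscriber with another subscriber fewer than $0.99m$ cells away has $h(i,\mathcal S\setminus\{i\})\le0.991\theta$. A gap longer than $2.01m$, or a half-strip without subscribers, contains a non-subscriber with $d\ge1.004m$, for whom $h(i,\mathcal S)>\theta$. Both contradict (1). ∎

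The next lemma says that two subscribers are strictly more useful than any set of subscribers placed at least $k$ cells behind them. This holds however many other well-spaced subscribers are closer to the user.

**Lemma 5.** *Let $A=\{s_0,\dots,s_n\}$, with $n\ge1$, satisfy $y(s_{j+1})-y(s_j)\ge k+D$ for all $j$. Put $J=A\setminus\{s_0,s_n\}$ and $\ell=y(s_n)-y(s_0)$. Let $i\notin A$ satisfy $y(s_0)<y(i)<y(s_n)$. Suppose every $v\in B$ has $y(v)\le y(s_0)-k$ or $y(v)\ge y(s_n)+k$. Then*
$$h(i,J\cup B)\ge h(i,A)+e^{-C_0\ell^2},$$
*where $C_0>0$ depends only on $G$ and $p$.*

**Proof:** Let $\sigma$ be the first time the exploration from $i$ meets one of the *boundary cells* $y(s_0)$ and $y(s_n)$. If $T(i,J)\le\sigma$, then $T(i,A)=T(i,J\cup B)=T(i,J)$.

Otherwise, condition on $Z_\sigma$ and use fresh weights. Choose $z\in Z_\sigma$ in a boundary cell, and a path $\gamma$ of at most $D$ edges from $z$ to the member of $A$ in that cell. Let $\xi$ be the weight of $\gamma$, so that $\mathbb E[\xi]\le D/p\le k-1$. Let $Y$ be the passage time from $Z_\sigma$ to $J$ with the edges of $\gamma$ deleted, which may be infinite. Then $Y$ and $\xi$ are independent.

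The remaining time to $A$ is at most $\min\{Y,\xi\}$. By Jensen's inequality, its mean is at most $\mathbb E[\min\{Y,k-1\}]$.

The remaining time to $J\cup B$ is at least $\min\{Y,k\}$. Indeed, every path from $Z_\sigma$ to $B$ has at least $k$ edges. So does every path to $J$ that uses an edge of $\gamma$, since $\gamma$ stays at least $k$ cells from $J$.

The two conditional means therefore differ by at least $\mathbb P(Y\ge k)$. Since $Y$ is at least the remaining time to $J$, averaging gives
$$h(i,J\cup B)-h(i,A)\ge\mathbb P\big(T(i,J)\ge\sigma+k\big).\tag{3}$$

To bound the right side, take a shortest path from $i$ to $s_n$, which has at most $D\ell$ edges. Replace each visit to $J$ by a detour of at most $D$ edges. A detour meets no other member of $J$, because these are more than $D+1$ cells away. Erase loops and stop at the first boundary cell. This gives a path of $r\le D^2\ell$ edges that avoids $J$.

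Suppose the exploration adds exactly the users of this path, one per timeslot, and then adds nobody for $k$ timeslots. Then the event in (3) occurs. Degrees are at most $3w$, so this has probability at least
$$\big(p(1-p)^{3w(r+1)}\big)^{r+k}\ge e^{-C_0\ell^2}.\qquad∎$$

A *block* is a finite list of subscribers, each specified by its row and the gap that follows it. Its *length* is the sum of these gaps. A two-sided sequence of blocks determines a subscription set up to a shift.

We now cut a block out of an equilibrium and rearrange it so that all its constraints become strict. Simply removing or adding a subscriber would not suffice, since that user would want to reverse the decision.

**Lemma 6.** *Let $\mathcal S$ be AC-stable at $\theta\ge\theta_0$, and take $N\ge2$ consecutive gaps of total length $\Lambda$. Put $\delta_N=\exp(-C_0(3mN)^2)$.*

*(a) There is a block of $N$ subscribers and length at most $\Lambda+m$ whose periodic repetition is AC-stable at every threshold in $[0.99\theta,\ \theta+\delta_N]$.*

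*(b) There is a block of $N$ subscribers and length at least $\Lambda-m$ whose periodic repetition is AC-stable at every threshold in $[\theta-\delta_N,\ 1.01\theta]$.*

*Moreover, for fixed $\theta$, any two-sided concatenation of blocks from (a) is AC-stable at $\theta$, and the same holds for (b).*

**Proof:** Let the gaps be $g_1,\dots,g_N$, and put $b=\lceil0.06m\rceil$, so that $k\le b\le0.07m$. All rows are left unchanged. In each part we verify the constraints for a given block inside an arbitrary concatenation $\mathcal S'$ of blocks of the same kind, which also proves the last assertion.

(a) *Reset* $g_1$, $g_N$ and every gap larger than $1.5m$ to the value $\lceil1.1m\rceil$. Lengthen by $b$ every other gap that is adjacent to a reset gap. Call the remaining gaps *kept*.

A reset gap other than $g_1$ and $g_N$ shrinks by at least $0.39m$, while its neighbors are lengthened by at most $0.14m$ in total. Each of the two end gaps adds at most $0.12m+0.07m$, including its neighbor. The new length is therefore at most $\Lambda+m$.

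All gaps of $\mathcal S'$ are at most $1.57m$, so every non-subscriber has $h(i,\mathcal S')\le0.98\theta$ by Lemma 4(c). Every gap that is not kept is at least $1.05m$. A subscriber between two such gaps has $h(i,\mathcal S'\setminus\{i\})\ge1.04\theta\ge\theta+\delta_N$ by Lemma 4(b).

Any other subscriber $i$ belongs to the set $H$ of endpoints of a maximal run of kept gaps. This run is flanked on both sides by lengthened gaps of the same block. Shift $\mathcal S'$ so that $H$ is in its original position. Let $A$ consist of $H\setminus\{i\}$ and the two subscribers that flank $H$ in $\mathcal S$. All of $\mathcal S'\setminus H$ lies at least $b\ge k$ cells beyond these two. Lemma 5 applies with $\ell\le\Lambda\le3mN$, and gives
$$h(i,\mathcal S'\setminus\{i\})\ge h(i,A)+\delta_N\ge h(i,\mathcal S\setminus\{i\})+\delta_N\ge\theta+\delta_N .$$

(b) Reset $g_1$, $g_N$ and every gap smaller than $1.5m$ to $\lfloor1.9m\rfloor$. Shorten by $b$ every other gap that is adjacent to a reset gap, and keep the rest. A reset gap other than $g_1$ and $g_N$ grows by at least $0.39m$, while its neighbors are shortened by at most $0.14m$ in total. Each end gap removes at most $0.12m+0.07m$. The new length is therefore at least $\Lambda-m$.

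All gaps of $\mathcal S'$ are at least $1.43m$, so every subscriber has $h(i,\mathcal S'\setminus\{i\})\ge1.04\theta$. Every gap that is not kept is at most $1.95m$, so the users in it have $h(i,\mathcal S')\le0.98\theta<\theta-\delta_N$.

For a non-subscriber $i$ in a kept gap, define $H$ from the run containing that gap, and align the two sets as before. This time let $A$ consist of $H$ and the two subscribers that flank it in $\mathcal S'$. All of $\mathcal S\setminus H$ lies at least $k$ cells beyond these two, so Lemma 5 gives
$$h(i,\mathcal S')\le h(i,A)\le h(i,\mathcal S)-\delta_N<\theta-\delta_N.\qquad∎$$

Let $\beta_0$ be the largest $\beta\in(0,1]$ whose threshold is at least $\theta_0$. Note that $\beta_0=1$ whenever $L\ge1+\theta_0/2$.

**Lemma 7.** *On $(0,\beta_0]$, each of $F^+$ and $F^-$ is positive, nondecreasing and continuous, and tends to zero as $\beta\to0$. Each is attained by an AC-stable set whose upper and lower fractions agree.*

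**Proof:** By Lemma 4(b) and (c), a set with constant gaps $\lceil1.1m\rceil$ is AC-stable. Write $\lambda^\pm(\theta)=1/(wF^\pm(\beta))$ for the extreme mean gaps. By Lemma 4(a), both lie in $[0.99m,2.01m]$. This gives positivity and the limit.

If an AC-stable set has upper fraction $1/(w\lambda)$, then some $N$ consecutive gaps sum to at most $N\lambda$. Otherwise all such sums would be at least $\lfloor N\lambda\rfloor+1$, making the upper fraction smaller. Likewise, if its lower fraction is $1/(w\lambda)$, some $N$ consecutive gaps sum to at least $N\lambda$. For $\theta,\theta'\ge\theta_0$, Lemma 6 therefore gives
$$\lambda^+(\theta')\le\lambda^+(\theta)+m/N\quad\text{if } 0.99\theta\le\theta'\le\theta+\delta_N,\tag{4}$$
$$\lambda^-(\theta')\ge\lambda^-(\theta)-m/N\quad\text{if } \theta-\delta_N\le\theta'\le1.01\theta.\tag{5}$$

Letting $N\to\infty$ shows that both $\lambda^\pm$ are nondecreasing in $\theta$. For fixed $N$, on a compact range of thresholds, $m$ is bounded and $\delta_N$ is bounded away from zero. Since $N$ is arbitrary, (4), (5) and monotonicity give continuity.

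Finally, Lemma 6(a) supplies blocks $B_1,B_2,\dots$ whose mean gaps tend to $\lambda^+(\theta)$. Concatenate them outwards from the origin in both directions. Repeat $B_j$ until its copies are at least $j$ times as long as $B_{j+1}$. The resulting set is AC-stable and has fraction $F^+(\beta)$. The blocks of Lemma 6(b) do the same for $F^-(\beta)$. ∎

### B. Plateaus of the Demand Curve

We next show that the influence of distant subscribers decays much faster than the number of their possible arrangements grows. For an integer $M$, let $\Omega_M$ be the family of sets that are unbounded in both directions, have at most one user per cell, and have all their gaps in $(2D,M]$.

**Lemma 8.** *There are $C,\kappa>0$, depending on $G$, $p$ and $M$, with the following property. If $A,A'\in\Omega_M$ agree on all cells within distance $n$ of $y(i)$, then $|h(i,A)-h(i,A')|\le Ce^{-\kappa n^2}$.*

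**Proof:** Let $\sigma$ be the first time the exploration meets one of the cells $y(i)\pm n$. If $T(i,A)\le\sigma$, then $T(i,A')=T(i,A)$. Otherwise both passage times exceed $\sigma$, and both remaining times have mean at most $DM/p$. It thus suffices to bound $\mathbb P(\sigma<T(i,A))$.

Suppose that $\sigma<T(i,A)$ and that cell $y(i)+n$ is reached at time $\sigma$. Every weight is at least one, so each cell $y(i)+j$ with $1\le j\le n/2$ was reached by time $\sigma-n/2$. These cells contain at least $\lfloor n/(2M)\rfloor$ members of $A$.

For each such member $s$, fix in advance a path of at most $D$ edges to $s$ from every user in its cell. Since $T(i,s)>\sigma$, one of these at most $wD$ edges has weight larger than $n/(2D)$. The edge sets for different $s$ are disjoint, because the gaps exceed $2D$. Treating the left side in the same way, we obtain
$$\mathbb P(\sigma<T(i,A))\le2\Big(wD(1-p)^{\lfloor n/(2D)\rfloor}\Big)^{\lfloor n/(2M)\rfloor},$$
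which proves the claim. ∎

**Lemma 9.** *Let $I\subset[\theta_0,\infty)$ be a compact interval. There are a closed set $K$ of Hausdorff dimension zero and a constant $C$ such that the following hold.*

*(a) The family of AC-stable sets is constant on each subinterval of $I\setminus K$. There, $F^+$ and $F^-$ are attained by periodic AC-stable sets.*

*(b) Every subinterval of $I$ of sufficiently small length $\delta$ contains a threshold at which these periodic sets can be chosen with period at most $\exp\big(C\sqrt{\log(1/\delta)}\big)$.*

**Proof:** By Lemma 4(a), we can fix $M$ so that every set that is AC-stable at a threshold in $I$ belongs to $\Omega_M$. Let $K$ be the closure of
$$\{h(i,\mathcal S\setminus\{i\}):\ \mathcal S\in\Omega_M,\ i\in\mathcal N\}.$$
By (1), the family of AC-stable sets does not change along a subinterval of $I\setminus K$.

Let $\varepsilon_n$ be the bound of Lemma 8 for $\Omega_{2M}$. The row of $i$ and the pattern of $\mathcal S$ on the $2n+1$ cells around $i$ determine $h(i,\mathcal S\setminus\{i\})$ to within $\varepsilon_n$. Hence $K$ is covered by $Q_n=w2^{w(2n+1)}$ intervals of length $\varepsilon_n$. Since $Q_n\varepsilon_n^a\to0$ for every $a>0$, the set $K$ has dimension zero.

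Now let $\theta\in I$ and $n\ge M$ satisfy $\operatorname{dist}(\theta,K)>\varepsilon_n$. Let $\mathcal S$ attain $F^+$ or $F^-$, as in Lemma 7. Form a directed graph whose vertices are the patterns that occur in $\mathcal S$ on $2n$ consecutive cells. Its arcs are the patterns that occur on $2n+1$ consecutive cells, each leading from its prefix to its suffix.

Each simple cycle spells out a periodic set $\mathcal S^\circ$ of period at most $4^{wn}$, all of whose patterns on $2n+1$ cells occur in $\mathcal S$. Thus $\mathcal S^\circ\in\Omega_M$. By Lemma 8, each value $h(i,\mathcal S^\circ\setminus\{i\})$ is on the same side of $\theta$ as the corresponding value for $\mathcal S$. So $\mathcal S^\circ$ is AC-stable.

Any finite stretch of $\mathcal S$ is a walk in this graph, and splits into simple cycles and a path of fewer than $4^{wn}$ arcs. The fraction of $\mathcal S$ therefore lies between the smallest and the largest fraction of a simple cycle. As $\mathcal S$ is extremal, some simple cycle has the same fraction. This proves (a), because every $\theta\in I\setminus K$ qualifies for large $n$.

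For (b), the $\varepsilon_n$-neighborhood of $K$ has measure at most $3Q_n\varepsilon_n$. This is less than $\delta$ for some $n=O\big(\sqrt{\log(1/\delta)}\big)$, so the subinterval contains a threshold that qualifies for this $n$. ∎

**Theorem 1.** *Let $G$ be a strip without a cut vertex, let $0<p<1$ and $L>1$, and let $F$ be $F^+$ or $F^-$. There is $\beta_0\in(0,1]$, equal to $1$ for all sufficiently large $L$, such that the following hold on $(0,\beta_0]$.*

*(a) $F$ is attained by an AC-stable set. It is positive, nondecreasing and continuous, and tends to zero as $\beta\to0$.*

*(b) Outside a relatively closed set of Hausdorff dimension zero, $F$ is locally constant and is attained by a periodic AC-stable set.*

*(c) Every interval on which $F$ is not constant contains uncountably many $\beta$ at which no periodic AC-stable set attains $F(\beta)$.*

**Proof:** Part (a) is Lemma 7. For (b), apply Lemma 9(a) to the intervals $[\theta_0+j,\theta_0+j+1]$, $j\ge0$, and include their endpoints in the exceptional set. For (c), continuity forces $F$ to take uncountably many irrational values on the interval, whereas a periodic set has a rational fraction. ∎

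Restrictions on $p$ and on the threshold are both necessary. If $p=1$, then $h$ is integer-valued and the demand curve is a step function. In a $\Delta$-regular strip, the set of all users is AC-stable for $\theta\le1/(1-(1-p)^\Delta)$. For larger $\theta$, every subscriber needs a non-subscribing neighbor, so no AC-stable set has a fraction above $\Delta/(\Delta+1)$. Thus continuity fails at that small threshold.

## V. The Server's Sampling Rate

In [1], the server compares the smallest rates $\beta^*(m)$ that sustain each level of subscription. We now identify the rates that take their place. A *plateau* is a maximal interval of positive length in $(0,\beta_0]$ on which $F$ is constant. By Theorem 1(b), the plateaus are dense and $F$ is rational on each of them.

**Theorem 2.** *In the setting of Theorem 1, let the cost $c$ be strictly increasing and locally Hölder continuous. A rate $\beta\in(0,\beta_0)$ is a local maximum of $F-c$ if and only if it is the left endpoint of a plateau. Each such local maximum is strict and is a limit of other local maxima.*

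**Proof:** Let $a>0$ be a Hölder exponent of $c$ near $\beta$. Below, $C$ denotes constants that do not depend on $\delta$ or $j$. By Lemma 9(b), every interval of small length $\delta$ near $\beta$ contains a point at which $F$ is a rational number with denominator at most
$$q(\delta)=\exp\big(C\sqrt{\log(1/\delta)}\big).$$

Suppose $\beta$ is a local maximum. Then, for small $\delta$,
$$0\le F(\beta+\delta)-F(\beta)\le c(\beta+\delta)-c(\beta)\le C\delta^a.$$
Choose $\beta_j\in(\beta,\beta+2^{-j})$ so that $F(\beta_j)$ has denominator at most $q(2^{-j})$. Then $|F(\beta_j)-F(\beta_{j+1})|\le C2^{-aj}$. If these two rational numbers were distinct, they would differ by at least $e^{-C\sqrt j}$, which is impossible for large $j$.

Hence $F(\beta_j)$ is eventually constant, and it equals $F(\beta)$ by continuity. By monotonicity, $F$ is constant on $[\beta,\beta_j]$. It is not constant on any $[\beta-\delta,\beta]$, since lowering the rate would then raise the utility. So $\beta$ is the left endpoint of a plateau.

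Conversely, let $\beta$ be such an endpoint. The utility decreases strictly along the plateau. For small $\delta$, choose $\beta'\in(\beta-\delta,\beta)$ so that $F(\beta')$ has denominator at most $q(\delta)$. We have $F(\beta')<F(\beta)$, and $F(\beta)$ is a fixed rational number. Therefore
$$F(\beta)-F(\beta-\delta)\ge F(\beta)-F(\beta')\ge\frac1{Cq(\delta)} .$$
For small $\delta$ this exceeds $c(\beta)-c(\beta-\delta)=O(\delta^a)$, so $\beta$ is a strict local maximum.

Finally, $F$ is continuous and nonconstant on $(\beta-\delta,\beta)$, and the plateaus are dense. This interval must therefore meet infinitely many plateaus, so it contains other left endpoints. ∎

For example, take $L$ large enough that $\beta_0=1$, and take the cost $c(\beta)=80\beta^2$ used in [1]. By Lemma 4(a), $F(\beta)$ is of order $\beta$. The utility is continuous, tends to zero as $\beta\to0$, is positive for small $\beta$, and is negative at $\beta=1$. A Stackelberg equilibrium therefore exists. Its sampling rate is the left endpoint of a plateau, and its fraction of subscribers is rational.

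## VI. Conclusion

We studied the demand for timely updates on infinite periodic one-dimensional gossip networks with $0<p<1$. On the line, the best and worst equilibrium fractions are step functions of the sampling rate. On every such network without a cut vertex, they are continuous devil's staircases once the age threshold is large enough. In that range, uncountably many sampling rates force the server-preferred equilibria to be aperiodic. With a strictly increasing, locally Hölder cost, the server's interior optima nevertheless lie at left endpoints of plateaus.

Our proof gives no numerical value for $\theta_0$. It also leaves open which rational fractions have plateaus, whether the endpoint of a plateau always admits a periodic optimal equilibrium, and whether the demand curve of the two-dimensional grid is continuous.
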